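# The Uncertainty Principle Is the Only Price of Privacy-Preserving Microdata for Hierarchical and Range Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Abowd et al. showed that differentially private microdata must trade accuracy on $d$ point queries against accuracy on their sum. We determine the full trade-off for every workload of one-dimensional range queries, including every hierarchy, with a separate error target $C_J$ for each query $J$. Under pure differential privacy, microdata forces the inequality $\sum_{J:\,J\cap I\neq\emptyset}e^{-K\epsilon C_J}\le K\epsilon C_I$ at every query $I$, where $K$ is an absolute constant. Conversely, targets that satisfy these inequalities and are achievable without microdata are achievable with microdata, up to a constant factor in error and a small relative increase in $\epsilon$. Analogous results hold for approximate differential privacy with small $\delta$, and for concentrated differential privacy with no increase in budget. The price of microdata is additive. For example, a hierarchy with $h$ levels and $d$ leaves can be released with per-query error $O((h+\log d)/\epsilon)$, improving on $O(h\log d/\epsilon)$. For point queries and their sum, we close the gap left open for concentrated differential privacy and find the leading constant of the trade-off under all three definitions.

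## 1 Introduction

Statistical agencies are often asked to publish privacy-protected records instead of noisy tables. Counts computed from records cannot be negative, and Abowd et al. [1] proved that this restriction costs accuracy.

Their criterion, which we also use, is the worst-case expected squared error of each query separately. We call its square root the *error*. Suppose that $d$ disjoint point queries each have error at most $C$ and that their sum has error at most $D$. Without microdata, $\epsilon$-differential privacy allows $C,D=O(1/\epsilon)$. With microdata, $D=O(1/\epsilon)$ forces $C=\Omega(\log d/\epsilon)$, and $C=O(1/\epsilon)$ forces $D=\Omega(d/\epsilon)$ [1, Theorem 3]. Their algorithms match these two extremes. Under $\rho$-concentrated differential privacy (zCDP), their second lower bound is $\Omega(d^\gamma/\sqrt\rho)$ for each $\gamma<1$, against an upper bound of $O(d/\sqrt\rho)$.

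A real workload contains many overlapping copies of this problem. A county is a sum query for its tracts and a point query for its state, and different counties may need different accuracy. The theorem of [1] does not say whether the penalties compound along a hierarchy, or whether larger workloads have further obstructions. Its authors list the identification of all trade-offs as future work.

We settle this question for one-dimensional range queries. Put $(p,\theta)=(1,\epsilon)$ for pure or approximate differential privacy, and $(p,\theta)=(2,\sqrt\rho)$ for zCDP. Given a workload $Q$, call nonnegative numbers $(s_J)_{J\in Q}$ *admissible* if

$$
\sum_{J\in Q:\ J\cap I\neq\emptyset} e^{-s_J^{\,p}}\ \le\ s_I\qquad\text{for every } I\in Q. \tag{1}
$$

Our main results are the following.

- **Admissibility is necessary.** If private microdata has errors $C_J$, then $(K\theta C_J)$ is admissible for an absolute constant $K$ (Theorem 1).
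- **Admissibility is sufficient.** Take any private algorithm with errors $\sigma_J$, whose answers may be negative or inconsistent, and any admissible $(s_J)$. With additional privacy budget $\theta^p$, one can produce microdata with errors $\sigma_J+O(s_J/\theta)$ (Theorem 3).

The constants do not depend on the workload, its depth, or the size of the dataset. For the workload of [1] we prove more. Under pure differential privacy and zCDP, the optimal trade-off is

$$\theta C=(1+o(1))\Big(\ln\frac{d}{\theta D}\Big)^{1/p}$$

whenever $\theta D$ and $d/(\theta D)$ both tend to infinity (Theorem 5).

**Limitations.** We assume $\epsilon,\rho\le1$. For approximate differential privacy, the general lower bound assumes $\delta\le\epsilon/(100d)$, although the results for point queries and their sum do not. The constants in the general theorems are large, and we report no experiments.

## 2 Preliminaries

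A dataset is a vector $x\in\mathbb N^d$ of counts in the *cells* $[d]=\{1,\dots,d\}$, and $x(S)=\sum_{i\in S}x_i$. An algorithm outputs *microdata* if it outputs a vector $\tilde x\in\mathbb N^d$, and *weighted data* if it outputs $\tilde x\in[0,\infty)^d$. In both cases its answer to $S$ is $\tilde x(S)$.

*Cut* $j\in\{0,\dots,d\}$ is the boundary just after cell $j$. A *range* is a set $(a,b]=\{a+1,\dots,b\}$ with $a<b$. Its *end cuts* are $a$ and $b$, and the cuts strictly between them are *interior*. A *workload* $Q$ is a nonempty set of ranges. Every hierarchy is a workload once its leaves are listed in depth-first order.

For a random variable $Y$, write $\|Y\|=(\mathbb E Y^2)^{1/2}$. An algorithm *has errors* $(C_J)_{J\in Q}$ if its answers $Y_J$ satisfy $\|Y_J-x(J)\|\le C_J<\infty$ for all $x$ and $J$. We write $z_+=\max\{z,0\}$, $z_-=\max\{-z,0\}$, and $e_i$ for the $i$th unit vector.

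### 2.1 Differential Privacy

Datasets are *neighbors* if they differ by adding or removing one record.

**Definition 1** ([9, 11]). $M$ is $(\epsilon,\delta)$-DP if $P(M(x)\in S)\le e^\epsilon P(M(x')\in S)+\delta$ for all neighbors $x,x'$ and all events $S$. It is $\epsilon$-DP if this holds with $\delta=0$.

**Definition 2** ([7]). $M$ is $\rho$-zCDP if $\mathcal D_\alpha(M(x)\,\|\,M(x'))\le\alpha\rho$ for all neighbors and all $\alpha>1$, where $\mathcal D_\alpha$ is the Rényi divergence.

We use group privacy for datasets that differ in $n$ records. Under $(\epsilon,\delta)$-DP, iterating the definition gives
$$P(M(x)\in S)\le e^{n\epsilon}\big(P(M(x')\in S)+\delta/\epsilon\big).$$
Under $\rho$-zCDP, $\mathcal D_\alpha(M(x)\,\|\,M(x'))\le\alpha\rho n^2$ [7].

### 2.2 Algorithm Design with Differential Privacy

An algorithm *costs* $\beta$ if it is $\beta$-DP (when $p=1$) or $\beta$-zCDP (when $p=2$). To *measure* a function of sensitivity 1 at cost $\beta$ is to add fresh noise $Z$, drawn from $\mathrm{Lap}(1/\beta)$ or $N(0,1/(2\beta))$ respectively [7, 9]. In both cases $Z$ is symmetric and

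$$P(Z\ge z)\le e^{-\beta z^p}\quad(z\ge0),\qquad \|Z\|\le\sqrt2\,\beta^{-1/p}. \tag{2}$$

Postprocessing is free, and costs add under adaptive composition. These rules hold for each pair of neighbors separately. In particular, a measurement whose true value is the same on two neighbors costs nothing for that pair. Composing an $(\epsilon,\delta)$-DP step with pure steps leaves $\delta$ unchanged.

A *matrix mechanism* privately releases $Wx+Z$, for a fixed matrix $W$ and independent Laplace ($p=1$) or Gaussian ($p=2$) noise coordinates. It answers each query by an unbiased linear function of this release.

## 3 The Uncertainty Principle

Throughout, $0<\theta\le1$. Proofs are in the appendix.

### 3.1 Lower Bounds

The lower bounds apply to weighted data, and hence to microdata.

**Theorem 1.** *There is an absolute constant $K_1$ with the following property. Let $M$ output weighted data with errors $(C_J)$ on a workload $Q$. Suppose that $M$ is $\epsilon$-DP, or $\rho$-zCDP, or $(\epsilon,\delta)$-DP with $\delta\le\epsilon/(100d)$. Then $(K_1\theta C_J)_{J\in Q}$ is admissible.*

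For point queries and their sum, the inequality has a more precise form.

**Theorem 2.** *Let $M$ output weighted data with error $C_i$ on cell $i$ and error $D$ on $[d]$. Then*
$$\sum_{i=1}^d\psi(\theta C_i)\le\theta D,$$
*where $\psi$ is the following decreasing function.*

- *If $M$ is $\epsilon$-DP, then $\psi(s)=e^{-s-2}$.*
- *If $M$ is $(\epsilon,\delta)$-DP, then $\psi(s)=e^{-s-3}/(1+s)-\delta/\epsilon$.*
- *If $M$ is $\rho$-zCDP, then $\psi(s)=\exp\!\big(-(s+3+\sqrt{\ln(1+s)})^2\big)$.*

Under zCDP, if $C_i^2\le\lambda/\rho$ for all $i$, then $D^2\ge\psi(\sqrt\lambda)^2d^2/\rho$. This replaces the $d^{2\gamma}$ of [1] by $d^2$ and matches their upper bound.

**Remark 1.** Both theorems come from the output on the empty dataset. Privacy forces an algorithm that is accurate on $J$ to place some spurious mass in $J$ even when there are no records. Nonnegative mass cannot cancel, so it accumulates in any query that overlaps many accurate queries.

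### 3.2 Upper Bounds

**Theorem 3.** *There is an absolute constant $K_2$ with the following property. Let $A$ be any algorithm of cost $\beta$ that answers a workload $Q$ with errors $(\sigma_J)$. Let $(s_J)$ be admissible and let $0<\theta\le1$. Then there is an algorithm of cost $\beta+\theta^p$ that outputs microdata with errors*
$$\sigma_J+K_2\,s_J/\theta .$$
*If $p=1$ and $A$ is only $(\beta,\delta)$-DP, the new algorithm is $(\beta+\theta,\delta)$-DP. If $A$ is a matrix mechanism, the new algorithm can be chosen to use polynomially many arithmetic operations.*

The coefficient of $\sigma_J$ is exactly 1, and $A$ may be biased or data-dependent. Together, Theorems 1 and 3 characterize the achievable errors.

**Corollary 4.** *Fix a workload, one of the privacy guarantees in Theorem 1, and targets $(C_J)$. Consider two conditions:*

1. *some algorithm with this guarantee, not required to output data, has errors $(C_J)$;*
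2. *$(K_1\theta C_J)$ is admissible.*

*Both are necessary for weighted data with errors $(C_J)$. Conversely, if both hold, then for every $\eta\in(0,1]$ there is a microdata algorithm with errors $O(\eta^{-1/p}C_J)$ whose parameter $\epsilon$ or $\rho$ is larger by a factor $1+\eta$. Under zCDP there is also one with the same $\rho$ and errors $O(C_J)$.*

For the workload of [1], we also obtain the leading constant.

**Theorem 5.** *Let $10\le\theta D\le d$. Let $C^*$ be the infimum of the largest point-query error over private algorithms that output weighted data with error $D$ on $[d]$. Put $L=\ln\frac d{\theta D}$ for $\epsilon$-DP and $\rho$-zCDP. Put $L=\ln\min\{\frac d{\epsilon D},\frac\epsilon\delta\}$ for $(\epsilon,\delta)$-DP with $0<\delta\le\epsilon$. Then*
$$L^{1/p}-\ln(1+L)-4\ \le\ \theta C^*\ \le\ \frac{L^{1/p}+6}{1-3/(\theta D)} .$$

## 4 Algorithms

The algorithm for Theorem 3 first moves each record to a *representative* cell. It ensures that few records cross any important cut and that representatives rarely receive few records. It then uses $A$ to estimate the relocated counts, while keeping the noise in each single count of order $1/\theta$. Negative estimates are therefore rare and can be set to zero.

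**Splitting a range.** Algorithm 1 takes a range $G$ divided into at most $N$ subranges, called *atoms*, where $N\ge16$ is a power of two. For a union $I$ of consecutive atoms, let

$$y(I)=\sum_{\text{atoms }U\subseteq I}\min\{x(U),\tau\},\qquad f(I)=\max\{y(I),\tau/4\}.$$

The algorithm reads the data only through $f$. The cap and the floor will let us run it at many values of $\tau$ while any one record affects at most three of the runs.

> **Algorithm 1: Split$(G,\tau,N)$.** Let $T=10\log_2N$.
>
> 1. Measure $f(G)$ at cost $T(8/\tau)^p$. If the result is below $3\tau/8$, return no blocks. Otherwise start with the single block $G$.
> 2. For $m=3\log_2N,\dots,1,0$, put $\Delta=\tau(4/3)^m$. For each block $B$ present at the start of this round, measure $f(B)$ at cost $T/\Delta^p$. If the result exceeds $29\Delta$, search for a splitting point:
>    - Give each atom of $B$ weight 1. Let $F(c)$ be the value of $f$ on the first $c$ atoms of $B$.
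>    - Repeat $T$ times: take a weighted median position $c$ and measure $F(c)$ at cost $18/\Delta^p$. If the result exceeds $22\Delta$, halve the weights at positions $\ge c$. If it is below $18\Delta$, halve those at positions $\le c$. Otherwise record $c$.
>    - Split $B$ after the lower median of the recorded positions. Leave $B$ whole if nothing was recorded or if this position is the last one.
> 3. Return the blocks.

**Relocating the records.** Algorithm 2 takes a *tolerance* $t_j\ge1$ for each cut, with $t_0=t_d=1$. The *level* of cut $j$ is $k_j=\lceil\log_2t_j\rceil$, and $\ell$ is the largest level. For $0\le k\le\ell$, put

$$\tau_k=\Lambda2^k/\theta,\qquad N_k=16^{\,2^{kp}},\qquad\text{where }\Lambda=10^5 .$$

The *$k$-atoms* are the ranges between consecutive cuts of level at most $k$. Thus the $\ell$-atoms are the cells. By convention, $[d]$ is the only $(-1)$-atom. A *$k$-run* is a range whose end cuts have level at most $k$ and whose interior cuts have level at least $k$. Equivalently, it is a union of consecutive $k$-atoms inside one $(k-1)$-atom.

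> **Algorithm 2: Relocate.**
>
> 1. For each $k$, number the level-$k$ cuts in $\{1,\dots,d-1\}$ from left to right. Choose a uniform residue modulo $N_k$, and call the cuts whose numbers have that residue *forced*. Cut $d$ is also forced. For each forced cut of level $k$, *flag* the $k$-atom ending at it.
> 2. The forced level-$k$ cuts divide the $(k-1)$-atoms into *$k$-groups*, each made of at most $N_k$ $k$-atoms. For every $k$ and every $k$-group $G$, flag the blocks returned by Split$(G,\tau_k,N_k)$.
> 3. Measure each $x_i$ at cost $(\theta/4)^p$. Flag $\{i\}$ if the result is at least $\tau_\ell/2$.
> 4. Let $B_1,\dots,B_n$ be the inclusion-minimal flagged ranges, from left to right. (They are disjoint by Lemma 3.) Their last cells $r_1<\dots<r_n$ form the set $R$ of representatives.
> 5. Put $c_0=0$ and $c_n=d$. For $0<m<n$, let $c_m$ be the leftmost cut of least level among $r_m,\dots,r_{m+1}-1$. For each $m$, move all records in $(c_{m-1},c_m]$ to $r_m$. Call the resulting dataset $x'$.

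Only $R$ and the cuts $c_m$ are released. The dataset $x'$ remains confidential.

**Estimating the relocated counts.** Algorithm 3 takes a vector $x'\in\mathbb N^d$ supported on a known set $R$. It measures the counts and then uses $A$ to estimate the noise it has just added. The large integer $H$ is fixed in the proof of Lemma 6.

> **Algorithm 3: Combine.**
>
> 1. For $i\in R$, measure $x'_i$ at cost $(\theta/4)^p$ and round to the nearest integer. This gives $w=x'+Z$, where $w$ and $Z$ vanish outside $R$.
> 2. Run $A$ on the dataset $u$ with $u_i=(x'_i-w_i+H)_+$ for all $i\in[d]$. Call its output $Y$.
> 3. Return $\hat x=w-\mathbb E[Z\mid Y]$.

Since $u_i=(H-Z_i)_+$, the joint law of $(Z,Y)$ does not depend on $x'$. The conditional expectation in step 3 is therefore a known function of $R$ and $Y$.

**Producing microdata.** The final output $\tilde x\in\mathbb N^d$ is defined by

$$\tilde x_1+\dots+\tilde x_j=\big\lfloor(\hat x_1)_++\dots+(\hat x_j)_+\big\rfloor\qquad(1\le j\le d). \tag{3}$$

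## 5 Examples

**A common target.** The constant choice $s_J=(1+\ln|Q|)^{1/p}$ is admissible, and $|Q|\le d^2$. So on every workload, additional budget $\theta^p$ buys microdata at an additive loss of $O((\log d)^{1/p}/\theta)$ per query.

**Hierarchies.** Consider a tree with $h$ levels and $d\ge2$ leaves. Spend half the budget on independent noise at all nodes and half on Theorem 3. The resulting microdata has error

$$O\Big(\frac{h+\log d}{\epsilon}\Big)\qquad\text{or}\qquad O\Big(\sqrt{\frac{h+\log d}{\rho}}\Big)$$

at every node. When $h=O(\log d)$, this is optimal by Theorem 2. Releasing all the levels then costs only a constant factor more than releasing the root and the leaves.

For such trees, the best earlier microdata bounds that we know are $O(h\log d/\epsilon)$ and $O(\sqrt{h\log d/\rho})$. They come from fitting the noisy answers in maximum norm; see, for example, [15, §8.1]. On a complete binary tree under $\epsilon$-DP, the error falls from $O(\log^2d/\epsilon)$ to $O(\log d/\epsilon)$, which is the optimal order even without microdata [17].

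**Cumulative counts.** Let $Q$ consist of all prefixes. Under zCDP, the square-root factorization has error $(\pi^{-1}\ln d+O(1))/\sqrt{2\rho}$ [13]. Giving a fraction $(\ln d)^{-1/3}$ of the budget to Theorem 3 yields microdata with the same leading term:

$$\frac{\pi^{-1}\ln d+O((\ln d)^{2/3})}{\sqrt{2\rho}} .$$

Under $\epsilon$-DP with fixed $\epsilon$, the optimal error without microdata is $\Theta(\log^{3/2}d)$ [18], and Theorem 3 attains it with microdata. A bound on simultaneous error cannot give this result, because the expected maximum error is $\Omega(\log^2d)$ [3, 18].

## 6 Related Work

The problem and the closest results are due to Abowd et al. [1], whose lower bounds adapt the packing argument of Balcer and Vadhan [4]. Their explicit inequality for pure differential privacy already gives a bound of order $\epsilon^{-1}\ln(d/(\epsilon D))$, with leading constant $1/4$. Our lower bounds also use group privacy, but pack the queries in a metric defined by the expected output.

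For hierarchies, Ghazi et al. [17] give tight per-query bounds in terms of depth, and Lebeda, Pagh and Sejer [22] find the optimal Gaussian matrix mechanism for complete trees. Neither result provides answers that are both consistent and nonnegative. Methods that enforce both include TopDown [2], InfTDA [6], BlueDown [16], and the synthetic data algorithms of [15].

Our algorithms use several known ideas.

- Dwork et al. [10] privately partition a line into segments that each hold many records, under pure differential privacy and with one common tolerance. DAWA [23] also partitions before measuring.
- Recursive splitting at private quantiles appears in [20], private binary search in [19], and geometrically scaled budgets in [17].
- The search in Algorithm 1 is a version of multiplicative-weights noisy search [8, 21].
- PrivTree [26] floors counts to make its privacy cost independent of depth.
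- Algorithm 3 is related to reductions to data-independent noise [5, 12], and its last step follows Pitman's equivariant estimator [25].
- The factorization argument in the proof of Corollary 4 follows the approach to unbiased mechanisms of Nikolov and Tang [24].

## 7 Conclusions, Future Work, and Broader Impact

For one-dimensional ranges, the inequalities (1) account for the whole statistical price of microdata, up to constants. Our results do not cover crossed marginals or multidimensional ranges. Other open problems are to characterize general range workloads when $\delta$ is large, and to obtain Theorem 3 with practical constants.

**Broader impact.** Condition (1) involves only the workload and its error targets, so an agency can check it without using confidential data. Our algorithm takes adaptive measurements and is not a postprocessing of an existing release. It also moves records out of sparsely populated cells, so small counts can be biased within the stated error bounds.

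## A Appendix

### A.1 Proofs of the Lower Bounds

Let $\mu_i$ be the expected output weight of cell $i$ on the empty dataset. If cell $i$ lies in no query, set $\mu_i=0$ instead. Accuracy on the empty dataset gives

$$\mu(J)\le C_J\qquad(J\in Q). \tag{4}$$

**Lemma 1.** *Let $J\in Q$ and $J'\in Q\cup\{\emptyset\}$ with $J\not\subseteq J'$, and put $C_\emptyset=0$. With $\psi$ as in Theorem 2,*
$$\theta\,\mu(J\setminus J')\ge\psi\big(\theta(C_J+C_{J'})\big).$$

*Proof.* Put $C=C_J+C_{J'}$, $s=\theta C$, and $Y=(\tilde x(J)-\tilde x(J'))_+$. Fix $i\in J\setminus J'$, and let a subscript $n$ indicate the input $ne_i$. Then $\mathbb E_n(Y-n)^2\le C^2$. Since $Y\le\tilde x(J\setminus J')$, it suffices to show that $\theta\,\mathbb E_0Y\ge\psi(s)$.

**For pure differential privacy**, take $n=\lceil C+1/\epsilon\rceil$, so that $\epsilon n\le s+2$. As $Y\ge0$, group privacy gives
$$\mathbb E_0Y\ge e^{-\epsilon n}\,\mathbb E_nY\ge e^{-s-2}(n-C)\ge e^{-s-2}/\epsilon .$$

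In the other two cases take $n=\lceil C+2/\theta\rceil$, so that $\theta n\le s+3$. Write $\pi_n=P_n(Y\ge1/\theta)$, and define $\pi_0$ likewise. Then $\theta\,\mathbb E_0Y\ge\pi_0$, and Chebyshev's inequality gives
$$\pi_n\ge1-\frac{s^2}{(1+s)^2}\ge\frac1{1+s}.$$

**For approximate differential privacy**, group privacy gives $\pi_0\ge e^{-s-3}\pi_n-\delta/\epsilon\ge\psi(s)$.

**For zCDP**, group privacy and data processing give $\pi_n^\alpha\pi_0^{1-\alpha}\le e^{\alpha(\alpha-1)\rho n^2}$. Hence
$$\ln(1/\pi_0)\le\alpha(s+3)^2+\frac{\alpha}{\alpha-1}\ln(1+s).$$
The infimum of the right side over $\alpha>1$ is $(s+3+\sqrt{\ln(1+s)})^2$. ∎

**Proof of Theorem 1.** Put $\kappa=\delta/\epsilon$ in the approximate case and $\kappa=0$ otherwise. In all three cases,
$$\psi(s)\ge e^{-(2s+4)^p}-\kappa .$$
Direct evaluation gives $\psi(s_0)>s_0$ for $s_0=10^{-4}$. Lemma 1 with $J'=\emptyset$ and (4) give $\theta C_J\ge\psi(\theta C_J)$. Since $\psi$ is decreasing, $\theta C_J\ge s_0$ for every $J$.

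Fix $I=(i,j]\in Q$. Let $n(s)$ be the number of $J\in Q$ that meet $I$ and have $\theta C_J\le s$. Put $\gamma=\frac12e^{-(4s+4)^p}$. We claim that

$$n(s)\le9(1+\theta C_I)(1+s)^2/\gamma^2. \tag{5}$$

If $\kappa>\gamma$, then $n(s)\le d^2\le\kappa^{-2}<\gamma^{-2}$, which proves (5).

Otherwise $\psi(2s)\ge\gamma$. By Lemma 1, any two distinct queries counted by $n(s)$ satisfy $\theta\mu(J\triangle J')\ge\gamma$. Let $\Phi(a)=\theta(\mu_1+\dots+\mu_a)$, and map each counted query $J=(a,b]$ to the point
$$\big(\Phi(a),\ \Phi(b)-\Phi(a)\big).$$
By (4), the second coordinate lies in $[0,s]$. Since $a<j$ and $b>i$, the first lies in $[\Phi(i)-s,\Phi(j)]$, an interval of length at most $\theta C_I+s$.

If two of these points differ by $(z_1,z_2)$, then $\theta\mu(J\triangle J')\le2|z_1|+|z_2|$. A half-open square of side $\gamma/3$ therefore contains the point of at most one query. Thus
$$n(s)\le\big(1+3(\theta C_I+s)/\gamma\big)\big(1+3s/\gamma\big),$$
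which implies (5).

Since $36(1+s)^2\le e^{4s+4}$, inequality (5) gives $n(r)\le(1+\theta C_I)e^{3(8r)^p}$ for integers $r\ge1$. If $\theta C_J\in(r-1,r]$, then $\theta C_J\ge s_0r$. With $K_1=25/s_0$, we conclude that
$$\sum_{J\cap I\ne\emptyset}e^{-(K_1\theta C_J)^p}\le(1+\theta C_I)\sum_{r\ge1}e^{3(8r)^p-(25r)^p}\le1+\theta C_I\le K_1\theta C_I .\qquad∎$$

**Proof of Theorem 2.** Lemma 1 gives $\theta\mu_i\ge\psi(\theta C_i)$. Sum over $i$ and apply (4) to $[d]$. ∎

### A.2 Proofs of the Upper Bounds

We analyze the three algorithms in turn.

**Lemma 2.** *Split costs at most $140T/\tau^p$, and costs nothing for a pair of neighbors with the same function $f$. With probability at least $1-N^{-11}$ it **succeeds**, meaning that:*

- *(a) every returned block $B$ has $y(B)>\tau/4$;*
- *(b) if $y(G)\ge\tau/2$, at least one block is returned;*
- *(c) every union $I\subseteq G$ of consecutive atoms that contains no returned block has $y(I)\le60\tau$.*

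*Proof.* **Privacy.** Each value of $f$ has sensitivity 1. Given the earlier rounds, the blocks of a round are processed independently, and at most one contains the cell where two neighbors differ. A round therefore costs at most $19T/\Delta^p$. The total is at most
$$\frac{T}{\tau^p}\Big(64+19\sum_{m\ge0}(3/4)^m\Big)=\frac{140T}{\tau^p}.$$

**One search.** Suppose $y(B)>28\Delta$. The function $F$ is nondecreasing. Its first value and its increments are at most $\tau\le\Delta$, and its last value exceeds $28\Delta$. So some position $c^*$ has $19\Delta\le F(c^*)\le21\Delta$.

Call a step of the search *bad* if its noise exceeds $\Delta$ in absolute value. Steps are bad independently, each with probability at most $2e^{-18}\le e^{-17}$. The number $b$ of bad steps therefore exceeds $T/10$ with probability at most $2^Te^{-1.7T}\le e^{-T}$. Suppose $b\le T/10$.

Only a bad step can halve the weight of $c^*$. Every halving step multiplies the total weight by at most $3/4<2^{-1/3}$. If there are $g$ halving steps, then $2^{-b}\le N2^{-g/3}$, so $g\le3b+3\log_2N\le0.6T$.

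Hence at least $0.4T$ positions are recorded, and at most $0.1T$ of them come from bad steps. The others lie in $\{c:17\Delta\le F(c)\le23\Delta\}$. This set is an interval, so it contains the median recorded position.

**All rounds.** We show that every block has $y\le40\Delta$ at the start of each round. This holds initially because $y(G)\le N\tau$ and $(4/3)^3>2$.

Suppose the noise in the test of $B$ is less than $\Delta$ in absolute value, and that any resulting search has $b\le T/10$. If no search is run, then $y(B)\le30\Delta$. Otherwise $28\Delta<y(B)\le40\Delta$, and both new blocks have $y\in[5\Delta,23\Delta]$. So every block ends the round with $y\le30\Delta$, which is the required bound for the next round.

Suppose also that the noise in step 1 is less than $\tau/8$ in absolute value. Then (b) holds, and $y(G)>\tau/4$ whenever $G$ passes that step. Since blocks created by splitting have $y\ge5\tau$, (a) follows. If blocks are returned, they partition $G$ and each has $y\le30\tau$. A range containing none of them meets at most two, which gives (c). If none is returned, (c) follows from (b).

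There are at most $3\log_2N+1\le N$ rounds, each with at most $N$ blocks. The total failure probability is at most $2e^{-T}+3N^2e^{-T}\le4N^{-12}\le N^{-11}$. ∎

**Lemma 3.** *Relocate costs at most $\theta^p/2$. The ranges $B_m$ are disjoint, $n\ge1$, and $B_m\subseteq(c_{m-1},c_m]$.*

*Proof.* Write $y_k,f_k$ for the functions used by Split at level $k$. Fix neighbors $x$ and $x+e_i$, and let $U_k$ be the $k$-atom containing $i$. A value $f_k(I)$ can differ on these datasets only if
$$i\in I,\qquad x(U_k)<\tau_k,\qquad x(U_{k-1})+1>\tau_k/4 .$$
If this happens at levels $k<k'$, then $U_{k'-1}\subseteq U_k$ gives
$$\tau_{k'}/4<x(U_k)+1<2\tau_k,$$
so $k'\le k+2$. At most three calls to Split are therefore affected. Each costs at most
$$140\cdot40\cdot2^{kp}/\tau_k^p\le5600\,\theta^p/\Lambda,$$
so together they cost less than $\theta^p/4$. Step 3 costs at most $\theta^p/4$. The rest of the release does not use the data.

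Every flagged range is a $k$-run for the level $k$ at which it was flagged, where step 3 has level $\ell$. Two ranges flagged at the same level are nested or disjoint, since each is a single atom or a block of Split. For $k<k'$, a $k'$-run lies inside one $k$-atom, so it is contained in or disjoint from any $k$-run. Hence the minimal flagged ranges are disjoint. There is at least one because cut $d$ is forced.

Clearly $c_m\ge r_m$. For $m>1$, the left end cut $a$ of $B_m$ is a candidate for $c_{m-1}$. All candidates to its right are interior to $B_m$, so their level is at least that of $a$. Thus $c_{m-1}\le a$. ∎

The next lemma bounds the number of records that cross a cut.

**Lemma 4.** *For every $x$ and every cut $j$,*
$$\Big\|\sum_{i\le j}(x'_i-x_i)\Big\|\le500\Lambda\,t_j/\theta .$$

*Proof.* Condition on the forced cuts throughout. Call a range *bare* if it contains no flagged range. A range with no representative is bare, because every flagged range contains a minimal one. Call a $k$-atom $U$ *heavy* if $x(U)>\tau_k$.

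**Step 1: heavy atoms are rarely bare.** We show by downward induction on $k$ that every heavy $k$-atom satisfies

$$g(U):=x(U)\sqrt{P(U\text{ is bare})}\le\tau_0N_k^{-2}. \tag{6}$$

For $k=\ell$, the atom is a cell. Write $x(U)=v\tau_0$, where $v>2^\ell$. If the cell is bare, its noise in step 3 is below $-x(U)/2$. By (2),
$$g(U)\le\tau_0\,v\,e^{-(\Lambda v/8)^p/2}\le\tau_0\,16^{-2v^p}\le\tau_0N_\ell^{-2}.$$

Let $k<\ell$, and put $N=N_{k+1}\ge N_k^2$. If $U$ has a forced interior cut of level $k+1$, it is never bare. Otherwise $U$ is a single $(k+1)$-group. Let $U'$ be its $(k+1)$-atom of largest count, so that $x(U)\le Nx(U')$.

- If $U'$ is heavy, then $g(U)\le Ng(U')\le\tau_0/N$.
- If not, then $y_{k+1}(U)=x(U)>\tau_{k+1}/2$ and $x(U)\le N\tau_{k+1}\le N^2\tau_0$. By Lemma 2(b), $U$ is bare only if its call to Split fails. Hence $g(U)\le\tau_0N^{2-11/2}\le\tau_0/N$.

This proves (6).

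**Step 2: bare runs hold few records.** Fix $k$ and a cut $a$. Let $V$ be the largest count of a bare $k$-run with left end $a$, or $0$ if there is none.

A bare $k$-run has no forced interior cut of level $k$. So all these runs lie in the $k$-group $G$ containing cell $a+1$. Each such run $I$ satisfies
$$x(I)\le y_k(I)+\sum_{\text{heavy }k\text{-atoms }U\subseteq G}x(U)\,\mathbf 1[U\text{ is bare}].$$
By Lemma 2(c), the first term is at most $60\tau_k$ if Split succeeds on $G$. It is always at most $N_k\tau_k$. The triangle inequality and (6) give

$$\|V\|\le60\tau_k+N_k\tau_kN_k^{-11/2}+N_k\tau_0N_k^{-2}\le62\tau_k. \tag{7}$$

The same argument applies to runs with a fixed right end.

**Step 3: records that cross cut $j$.** If $j$ is one of the $c_m$, no record crosses it. Otherwise $c_{m-1}<j<c_m$ for some $m$.

Suppose $j\ge r_m$. The records that cross are those in $(j,c_m]$. This range has no representative, so it is bare. Also, $c_m$ has the least level among the cuts $j,\dots,c_m$. This includes the case $c_m=d$, whose level is 0.

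For $0\le k\le k_j$, let $a_k$ be the first cut $\ge j$ of level at most $k$, and put $a_{-1}=d$. These cuts are not random, and $a_{k_j}=j$. The range $(j,c_m]$ is the disjoint union of the nonempty sets among
$$\big(a_k,\ \min\{c_m,a_{k-1}\}\big],\qquad0\le k\le k_j .$$
Each nonempty set is a bare $k$-run. Indeed, its interior cuts lie strictly between $j$ and $a_{k-1}$, so they have level at least $k$. Its right end is $a_{k-1}$ or $c_m$, and in the latter case its level is at most that of $a_k$.

By (7), the number of records crossing $j$ leftward has norm at most
$$62\sum_{k\le k_j}\tau_k\le124\,\tau_{k_j}\le248\Lambda t_j/\theta .$$

If $j<r_m$, the records that cross are those in the bare range $(c_{m-1},j]$, and $c_{m-1}$ has the least level among $c_{m-1},\dots,j$. The mirror-image decomposition gives the same bound for records crossing rightward. Adding the two bounds proves the lemma. ∎

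Representatives rarely receive few records.

**Lemma 5.** *For every $x$ and $j\in[d]$,*
$$P\big(j\in R\text{ and }x'_j\le32\,t_j/\theta\big)\le8e^{-2t_j^p}.$$

*Proof.* For $j=d$ the right side exceeds 1. Let $j<d$ and $k=k_j$, and note that $32t_j/\theta\le\tau_k/4$.

On the event in question, Lemma 3 gives a flagged range $B$ ending at cut $j$ with $x(B)\le x'_j\le\tau_k/4$. It was flagged at some level $k'\ge k$. There are three possibilities.

- It was flagged in step 1. Then cut $j$ is forced, which has probability $1/N_k$.
- It was flagged in step 2. By Lemma 2(a), Split failed on the $k'$-group containing cell $j$. For each $k'$ this has probability at most $N_{k'}^{-11}$.
- It was flagged in step 3. Then the noise at cell $j$ was at least $\tau_\ell/4$, which has probability at most $e^{-(\Lambda2^\ell/16)^p}\le N_\ell^{-11}$.

The sum of these probabilities is at most $2/N_k\le2e^{-2t_j^p}$. ∎

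**Lemma 6.** *For fixed $R$, Combine costs $(\theta/4)^p$ in addition to one run of $A$. Its error $\zeta=\hat x-x'$ is supported on $R$, and the law of $\zeta$ does not depend on $x'$. For a suitable $H$,*

$$\|\zeta(J)\|\le\sigma_J+1\qquad(J\in Q), \tag{8}$$

$$\mathbb E\,(|\zeta_i|-v)_+^2\le(32/\theta)^2\,e^{-(\theta v/16)^p}\qquad(i\in R,\ v\ge0). \tag{9}$$

*If $A$ is a matrix mechanism, a polynomial-time variant has the same properties.*

*Proof.* Releasing $w$ costs $(\theta/4)^p$. For fixed $w$, the map $x'\mapsto u$ sends neighbors to equal or neighboring datasets. Step 3 is postprocessing, so the privacy claim follows by composition. Also $\zeta=Z-\mathbb E[Z\mid Y]$, which gives the claims about its support and law.

For (8), recall that $\mathbb E[Z(J)\mid Y]$ is the best mean-square predictor of $Z(J)$ from $Y$. Compare it with the predictor $H|J|-Y_J$. Since $u_i=H-Z_i+(Z_i-H)_+$,
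$$Z(J)-\big(H|J|-Y_J\big)=\big(Y_J-u(J)\big)+\sum_{i\in J}(Z_i-H)_+ .$$
The first term has norm at most $\sigma_J$, by conditioning on $u$. Choose $H$, depending only on $d$, $p$ and $\theta$, so that $\|(Z_i-H)_+\|\le1/d$. This proves (8).

For (9), let $\xi$ be the noise in coordinate $i$ before rounding, so that $|Z_i|\le2|\xi|$. The function $\varphi(z)=(|z|-v)_+^2$ is even, convex, and nondecreasing in $|z|$. By convexity and Jensen's inequality,
$$\mathbb E\varphi(\zeta_i)\le\tfrac12\mathbb E\varphi(2Z_i)+\tfrac12\mathbb E\varphi\big(2\,\mathbb E[Z_i\mid Y]\big)\le\mathbb E\varphi(2Z_i)\le\mathbb E\varphi(4\xi).$$
By (2),

$$P(|4\xi|>z)\le2e^{-(\theta z/16)^p}. \tag{10}$$

Using $(v+z)^p\ge v^p+z^p$, we obtain
$$\mathbb E\varphi(4\xi)\le e^{-(\theta v/16)^p}\int_0^\infty4z\,e^{-(\theta z/16)^p}\,dz\le(32/\theta)^2e^{-(\theta v/16)^p}.$$

Now let $A$ be a matrix mechanism. Release its noisy version of $Wx'$ together with the unrounded measurements of step 1. Let $\hat x$ be the generalized least squares estimate among vectors supported on $R$. Its error is a linear function of the noise. By the Gauss–Markov theorem, $\|\zeta(J)\|\le\sigma_J$ and $\|\zeta_i\|\le\|\xi\|$.

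It remains to check that $\zeta_i$ satisfies the tail bound in (10), since the same integral then gives (9). For Gaussian noise this is immediate. For Laplace noise, $\zeta_i=\sum_m\alpha_mL_m$ with independent $L_m\sim\mathrm{Lap}(1)$ and $\sum_m\alpha_m^2\le(4/\theta)^2$. Hence
$$\mathbb E\,e^{\pm\theta\zeta_i/8}=\prod_m\big(1-\theta^2\alpha_m^2/64\big)^{-1}\le4/3,$$
and $P(|\zeta_i|>z)\le\min\{1,\tfrac83e^{-\theta z/8}\}\le2e^{-\theta z/16}$. ∎

**Proof of Theorem 3.** The term $J=I$ in (1) gives $s_I\ge e^{-s_I^p}$, so $s_I\ge1/2$. Put $t_0=t_d=1$. For $0<j<d$, let $t_j$ be the minimum of $1+\ln d$ and the numbers $2s_J$ over all $J\in Q$ with end cut $j$. Then $t_j\ge1$.

Fix $I=(a,b]\in Q$. We have $t_a,t_b\le2s_I$. A query with an end cut interior to $I$ meets $I$, and each query has two end cuts. Bounding the term $j=b$ by 1, admissibility gives

$$\sum_{j\in I}e^{-t_j^p}\le1+d\,e^{-1-\ln d}+2\sum_{J\cap I\ne\emptyset}e^{-s_J^p}\le2+2s_I\le6s_I. \tag{11}$$

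Run Relocate with these tolerances, then Combine, and output (3). Once the release of Relocate is fixed, the map $x\mapsto x'$ preserves neighbors. Lemmas 3 and 6 therefore give the privacy claims. Since $\log N_\ell=O(\log^2(2d))$, Relocate takes polynomial time, and the claim about matrix mechanisms follows from Lemma 6.

For accuracy, note that $(\hat x_j)_-=0$ for $j\notin R$, and $(\hat x_j)_-\le(|\zeta_j|-x'_j)_+$ for $j\in R$. Apply (9) conditionally on the release of Relocate, and then Lemma 5:
$$\mathbb E\,(\hat x_j)_-^2\le(32/\theta)^2\big(8e^{-2t_j^p}+e^{-(2t_j)^p}\big)\le(96/\theta)^2e^{-2t_j^p}.$$

The rounding in (3) changes each range count by less than 1. Hence
$$\|\tilde x(I)-x(I)\|\le1+\sum_{j\in I}\|(\hat x_j)_-\|+\|\zeta(I)\|+\|x'(I)-x(I)\| .$$
By (11), (8) and Lemma 4, the right side is at most
$$1+\frac{576\,s_I}{\theta}+(\sigma_I+1)+\frac{2000\Lambda\,s_I}{\theta}.$$
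Since $2\le4s_I/\theta$, the theorem holds with $K_2=2000\Lambda+580$. ∎

**Proof of Corollary 4.** The first condition is clearly necessary, and the second is necessary by Theorem 1. For the converse, apply Theorem 3 with $\sigma_J=C_J$ and $s_J=K_1\theta C_J$, using additional budget $\eta\theta^p$. The errors are at most $(1+K_1K_2\eta^{-1/p})C_J$.

To avoid the extra budget under zCDP, apply Lemma 6 with $R=[d]$ to the algorithm in the first condition. This gives a $2\rho$-zCDP algorithm $x\mapsto x+\zeta$, where the law of $\zeta$ is fixed and $\|\zeta(J)\|\le C_J+1$.

Let $P_0$ be the law of $\zeta$ and $P_i$ the law of $e_i+\zeta$. In $L_2(P_0)$, define $v_i=dP_i/dP_0-1$ and $u_J(z)=z(J)$. Then
$$\langle u_J,v_i\rangle=\mathbf 1[i\in J],\qquad\|u_J\|\le C_J+1,\qquad\|v_i\|^2=e^{\mathcal D_2(P_i\|P_0)}-1\le e^{4\rho}-1\le54\rho .$$

In the finite-dimensional span of these vectors, release $\sum_ix_iv_i$ plus spherical Gaussian noise of variance 54 per coordinate. This costs $\rho/2$. Taking inner products with the $u_J$ answers the workload with errors $\sqrt{54}\,(C_J+1)$. These are $O(C_J)$, because admissibility gives $K_1C_J\ge1/2$. Now apply Theorem 3 with the remaining budget $\rho/2$. ∎

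**Proof of Theorem 5.** For the lower bound, let $C$ be an achievable point-query error and put $s=\theta C$. We may assume $s\le L^{1/p}$. Theorem 2 gives the following.

- Under pure differential privacy, $s\ge L-2$.
- Under approximate differential privacy, $e^{-s-3}/(1+s)\le2e^{-L}$, so $s\ge L-4-\ln(1+L)$.
- Under zCDP, $s\ge\sqrt L-3-\sqrt{\ln(1+\sqrt L)}$. The claim follows from $\sqrt z\le z+\frac14$ and $1+\sqrt L\le2(1+L)$.

For the upper bound, put $\theta_1=\theta-3/D\ge0.7\theta$. Measure the total at cost $(3/D)^p$, with noise $Z_*$, and measure the cells at cost $\theta_1^p$, with noises $Z_i$. The combined cost is at most $\theta^p$, and $\|Z_*\|\le D/2$ by (2).

Put $\gamma=\theta D/(10d)$, and choose $\tau$ with $e^{-(\theta_1\tau)^p}=\gamma$. Let $y_i=(x_i+Z_i-\tau)_+$ and output
$$\tilde x_i=y_i+\frac1d\Big(x([d])+Z_*-\sum_jy_j\Big)_+ .$$

The output total is $\max\{x([d])+Z_*,\sum_jy_j\}$. It differs from $x([d])$ by at most $|Z_*|+V$, where $V=\sum_i(Z_i-\tau)_+$. Integrating (2) shows that each term of $V$ has mean at most $\gamma/\theta_1$ and second moment at most $2\gamma/\theta_1^2$. By independence,
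$$\|V\|\le\frac{\sqrt{d^2\gamma^2+2d\gamma}}{\theta_1}\le\frac{d\gamma+1}{\theta_1}\le\frac{\theta D}{5\theta_1}\le\frac D2 .$$
So the sum query has error at most $D$.

For the cells, $-\tau-|Z_i|\le y_i-x_i\le|Z_i|$. The amount added to $y_i$ therefore lies between $0$ and $\tau+(|Z_*|+\sum_j|Z_j|)/d$. Hence
$$\|\tilde x_i-x_i\|\le\tau+\frac{2\sqrt2}{\theta_1}+\frac D{2d}\le\tau+\frac{3.5}{\theta_1}.$$
When $L=\ln(d/(\theta D))$, we have $\theta_1\tau=(L+\ln10)^{1/p}\le L^{1/p}+2.5$, which gives the stated bound.

It remains to treat approximate differential privacy with $L=\ln(\epsilon/\delta)$. Take
$$\tau=\frac1{\theta_1}\ln\Big(1+\frac{e^{\theta_1}-1}{2\delta}\Big),$$
and draw each $Z_i$ from $\mathrm{Lap}(1/\theta_1)$ conditioned on $[-\tau,\tau]$. Adding this noise to a count is $(\theta_1,\delta)$-DP [14]. Now $V=0$, the bound on $\|Z_i\|$ still holds, and $\theta_1\tau\le\ln(1+\epsilon/\delta)\le L+\ln2$. The same calculation completes the proof. ∎
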